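\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\xinf}{x_\infty}
\newcommand{\uinf}{u_\infty}
\newcommand{\pinf}{p_\infty}
\newcommand{\xin}{x_{\rm in}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ater}{\alpha_{\rm ter}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Horizon-Uniform Local Sensitivity in Discrete-Time Pontryagin
Systems: A Short Proof from the Green Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
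\maketitle

\begin{abstract}
We consider a smooth discrete-time Pontryagin system near an interior steady
extremal at which the control can be eliminated. Suppose that the linearized
boundary-value problem has a Green estimate that is uniform in the horizon,
as it does under hyperbolicity and scaled boundary transversality. Huang and
Song proved that small endpoint data then determine a locally unique
stationary branch, with an explicit radius, uniform Lipschitz bounds, and a
pointwise quadratic remainder. We obtain all these conclusions, with the same
radius, from one weighted inequality, proved by extending the weight
periodically in time. Applying the inequality on subintervals also shows that
the effect of a change of terminal reward on these branches decays backward in
time at every rate below the Green exponent. This step needs no one-sided
Green estimate and no further reduction of the radius.
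\end{abstract}

\section{Introduction}\label{sec:intro}
Receding-horizon and continuation methods need sensitivity bounds for the
Pontryagin equations that do not deteriorate as the horizon $T$ increases.
\citet[Theorem~5.1]{hs} obtain such bounds near a steady extremal for the
endpoint conditions $x_0=\xin$ and $p_T=r_x(x_T,y)$. Besides smoothness and
regularity in the control, they assume only a Green estimate for the
linearized problem, with exponent $\gamma$ and a constant independent of $T$.

Their proof has several layers. One contraction transfers the Green estimate
to nearby parameters $y$. A second contraction constructs the branch in the
norm with weight $w(t)=e^{-\alpha t}+e^{-\alpha(T-t)}$, where
$0<\alpha<\gamma/2$. The residuals are then estimated again with weight $w^2$,
using separate interior and reflected convolution sums. Dependence on $y$
requires an absorption argument on a smaller neighborhood. Their decay theorem
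for terminal rewards \citep[Theorem~5.5]{hs} adds a one-sided Green estimate
and another absorption condition.

The tools used below have three sources. First, \citet[Theorem~1]{gss} impose
smallness in an unscaled norm and estimate the solution in an exponentially
scaled one. \citet{pcg} likewise pass from unweighted proximity to a turnpike
bound in discrete time, under curvature and stabilizability assumptions. We
borrow this division of roles between two norms and apply it to arbitrary pairs
of trajectories. Second, the linear estimates belong to classical dichotomy
theory \citep{coppel}, and our version condenses the calculations in
\citet[Section~3]{hs}. Third, iterating an estimate over windows of fixed
length is a standard route to exponential decay; see \citet{coppel} and, for
turnpike problems, \citet{egpz}. No theorem from these works is used in the
proofs.

The simplifications are as follows. First, we work throughout with
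$v(t)=e^{-2\alpha t}+e^{-2\alpha(T-t)}$, which lies below both $w$ and $w^2$.
The estimate that constructs the branch is then already the remainder
estimate. Second, we read the reflected terms of the Green kernel as periodic
images, so the convolution is a single geometric series. Third, we compare
orbits without prescribing their boundary conditions. A branch for a parameter
$y'$ is just another orbit in the problem for $y$, so parameter dependence
needs no new estimate. Fourth, a piece of an orbit is again an orbit, so the
same comparison yields terminal decay. Thus the nonlinear residual is estimated
once and Banach's theorem is used once.

As in \citet{hs}, the results are local and concern stationary trajectories,
which need not be optimal. Section~\ref{sec:model} fixes the setting,
Section~\ref{sec:linear} treats the linear problem,
Section~\ref{sec:weighted} proves the weighted inequality, and
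Section~\ref{sec:branches} deduces the two theorems.

\section{Reduced system and local assumptions}\label{sec:model}
The state $x_t\in\R^n$ obeys $x_{t+1}=F(x_t,u_t)$, with $u_t$ in a compact
convex set $U$. The objective is
$r(x_T,y)-\lambda\sum_{t<T}\ell(x_t,u_t)$ with $\lambda>0$, and
$H(x,u,p)=\langle p,F(x,u)\rangle-\lambda\ell(x,u)$. Vector norms are
Euclidean. A stationary branch is a solution, with
$u_t\in\operatorname{int}U$, of
\begin{gather}
 x_{t+1}=F(x_t,u_t),\quad p_t=H_x(x_t,u_t,p_{t+1}),\quad
 H_u(x_t,u_t,p_{t+1})=0\qquad(0\le t<T),\label{eq:pmp}\\
 x_0=\xin,\qquad p_T=r_x(x_T,y).\label{eq:bc}
\end{gather}

\noindent\textit{Elimination of the control.}
Let $(\xinf,\uinf,\pinf)$ be a constant solution of \eqref{eq:pmp} with
$\uinf\in\operatorname{int}U$. Assume that $F$ and $\ell$ are $C^3$ nearby and
that $H_{uu}$ is nonsingular there. Locally, $H_u=0$ then has a unique $C^2$
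solution $u=\nu(x,p)$. Substituting $u_t=\nu(x_t,p_{t+1})$ and writing
$z_t=(\xi_t,\pi_t)=(x_t-\xinf,p_t-\pinf)$ turns \eqref{eq:pmp} into
\begin{equation}\label{eq:orbit}
 \mathcal F(z_t,z_{t+1}):=
 \binom{x_{t+1}-F(x_t,u_t)}{p_t-H_x(x_t,u_t,p_{t+1})}=0,\qquad 0\le t<T.
\end{equation}
We call any solution $z=(z_0,\dots,z_T)$ of \eqref{eq:orbit} an \emph{orbit}.
Define
\[
 \B_y(z)=\binom{\xi_0}{\pi_T-r_x(\xinf+\xi_T,y)+r_x(\xinf,y)},\qquad
 \Delta(\xin,y)=\binom{\xin-\xinf}{r_x(\xinf,y)-\pinf}.
\]
Every sequence $z$ satisfies
\begin{equation}\label{eq:identity}
 \B_y(z)-\Delta(\xin,y)=\binom{x_0-\xin}{p_T-r_x(x_T,y)},
\end{equation}
so \eqref{eq:bc} is equivalent to $\B_y(z)=\Delta(\xin,y)$.

\medskip\noindent\textit{Bounds in a fixed tube.}
Fix a product of closed balls $Z=B_x\times B_p$ about $0$. Assume that on
$(\xinf,\pinf)+Z$ the map $\nu$ takes values in $\operatorname{int}U$ and has
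bounded first and second derivatives, and that $D^2\mathcal F$ is bounded on
$Z\times Z$. For $y$ in a neighborhood $Y_0$ of a reference parameter
$y_\infty$, assume that $r(\cdot,y)$ is $C^3$ on $\xinf+B_x$, with derivatives
of orders one to three bounded by $M_{\rm ter}$, and that
$S_y=r_{xx}(\xinf,y)$ is continuous in $y$. All of this is contained in the
standing assumptions of \citet[Section~2]{hs}.

Separate the linear parts by writing
\[
 \mathcal F(\zeta,\eta)=L_0\zeta+L_1\eta+N(\zeta,\eta),\qquad
 r_x(\xinf+\xi,y)=r_x(\xinf,y)+S_y\xi+\rho_y(\xi).
\]
Then $N(0,0)=0$ and $\rho_y(0)=0$. Taylor's formula gives constants $C_N$ and
$C_B$, with $C_B=M_{\rm ter}$ admissible, such that in the tube
\begin{equation}\label{eq:taylor}
\begin{aligned}
 \norm{N(\zeta,\eta)-N(\zeta',\eta')}
 &\le C_N\bigl(\norm\zeta+\norm\eta+\norm{\zeta'}+\norm{\eta'}\bigr)
 \bigl(\norm{\zeta-\zeta'}+\norm{\eta-\eta'}\bigr),\\
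 \norm{\rho_y(\xi)-\rho_y(\xi')}
 &\le C_B\bigl(\norm\xi+\norm{\xi'}\bigr)\norm{\xi-\xi'}.
\end{aligned}
\end{equation}
The letter $C$ denotes constants independent of $T$, $t$, $\xin$, and $y$.

\section{Linear Green estimates}\label{sec:linear}
For $h_t=(\xi_t,\pi_t)$, write $\A_yh=(f,b)$ for the linearized problem
\[
 L_0h_t+L_1h_{t+1}=f_t\quad(0\le t<T),\qquad (\xi_0,\ \pi_T-S_y\xi_T)=b.
\]
Given $\gamma>0$, put
\[
 \omega(t)=e^{-\gamma t}+e^{-\gamma(T-t)},\qquad
 \kappa(t,s)=e^{-\gamma|t-s|}+e^{-\gamma(t+T-s)}+e^{-\gamma(T-t+s)}.
\]

\begin{definition}[Green property]\label{def:green}
The operator $\A_y$ has the Green property with constants $(C_G,\gamma,T_0)$
if, for every $T\ge T_0$, the equation $\A_yh=(f,b)$ implies
\[
 \norm{h_t}\le C_G\,g(t),\qquad
 g(t):=\omega(t)\norm b+\sum_{s=0}^{T-1}\kappa(t,s)\norm{f_s},
 \qquad 0\le t\le T.
\]
\end{definition}

The estimate makes the square matrix $\A_y$ injective, hence invertible. This
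definition is therefore equivalent to \citet[Definition~3.1]{hs}, and
solvability never has to be checked separately.

Both lemmas of this section use the inequality
\begin{equation}\label{eq:endpoint}
 \omega(t)\,g(\tau)\le4g(t),\qquad \tau\in\{0,T\}.
\end{equation}
To see it, note that $\omega(\tau)\le2$ and $\kappa(\tau,s)\le2\omega(s)$.
Moreover $\omega(t)\omega(s)\le2\kappa(t,s)$, by expanding the product and
using $\min\{t+s,\,2T-t-s\}\ge|t-s|$.

\begin{lemma}[Change of terminal Hessian]\label{lem:hessian}
If $\A_{y_\infty}$ has the Green property with constants $(C_G,\gamma,T_0)$
and $2C_G\norm{S_y-S_{y_\infty}}\le\vartheta<1$, then $\A_y$ has it with
constants $\bigl(C_G\frac{1+\vartheta}{1-\vartheta},\gamma,T_0\bigr)$.
\end{lemma}

\begin{proof}
Let $\A_yh=(f,b)$. Moving $(S_y-S_{y_\infty})\xi_T$ into the boundary datum
gives
\[
 \norm{h_t}\le C_Gg(t)+\tfrac12\vartheta\,\omega(t)\norm{h_T}.
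\]
At $t=T$ this yields $\norm{h_T}\le C_Gg(T)/(1-\vartheta)$. Substituting back
and using \eqref{eq:endpoint} gives
$\norm{h_t}\le C_G\bigl(1+\frac{2\vartheta}{1-\vartheta}\bigr)g(t)$.
\end{proof}

\begin{lemma}[Verification from problem data]\label{lem:certificate}
Let $L_1$ be invertible and $M=-L_1^{-1}L_0$ hyperbolic. Let
$V_s=\binom{X_s}{P_s}$ and $V_u=\binom{X_u}{P_u}$ be bases of its stable and
unstable subspaces, with $MV_s=V_sD_s$, $MV_u=V_uD_u$, and
$\norm{V_sD_s^k},\norm{V_uD_u^{-k}}\le Ke^{-\gamma k}$ for $k\ge0$. Suppose
that the matrices
\[
 \widehat\Gamma_T=\begin{pmatrix}X_s&X_uD_u^{-T}\\
 (P_s-S_yX_s)D_s^{T}&P_u-S_yX_u\end{pmatrix},\qquad T\ge T_0,
\]
in which $\pm T$ are exponents, have uniformly bounded inverses. Then $\A_y$
has the Green property with constants $(C,\gamma,T_0)$, where $C$ depends on
$y$ only through upper bounds for $\norm{S_y}$ and
$\sup_T\norm{\widehat\Gamma_T^{-1}}$.
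\end{lemma}

\begin{proof}
Let $\A_yh=(f,b)$, and decompose $L_1^{-1}f_j=V_sf_j^s+V_uf_j^u$. Solving
$h_{t+1}=Mh_t+L_1^{-1}f_t$ forward in the stable coordinates and backward in
the unstable ones gives, for some $\eta=(\eta_s,\eta_u)$,
\[
 h_t=V_sD_s^t\eta_s+V_uD_u^{t-T}\eta_u+\phi_t,\qquad
 \phi_t=\sum_{j<t}V_sD_s^{t-1-j}f_j^s-\sum_{j\ge t}V_uD_u^{t-1-j}f_j^u .
\]
Here $\norm{\phi_t}\le Cg(t)$. The boundary condition gives
$\norm{\widehat\Gamma_T\eta-b}\le C(\norm{\phi_0}+\norm{\phi_T})$, and
$\norm b\le g(0)$, so $\norm\eta\le C(g(0)+g(T))$. By \eqref{eq:endpoint},
$\norm{h_t}\le K\omega(t)\norm\eta+Cg(t)\le Cg(t)$.
\end{proof}

In particular, the lemma applies when all $\widehat\Gamma_T$ with $T\ge T_0$
and their limit as $T\to\infty$ are invertible, since the inverses then
converge.

\section{A weighted comparison of orbits}\label{sec:weighted}
In this section $\A_y$ has the Green property with constants $(c,\gamma,T_0)$,
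and $T\ge T_0$. Fix $0<\alpha<\gamma/2$ and set
\[
 v(t)=e^{-2\alpha t}+e^{-2\alpha(T-t)},\qquad
 \norm z_v=\max_t\frac{\norm{z_t}}{v(t)},\qquad
 \norm z_\infty=\max_t\norm{z_t}.
\]
Note that $\omega\le v\le2$.

\medskip\noindent\textit{Periodic extension.}
Since $v(0)=v(T)$, the weight extends $T$-periodically to $\mathbb Z$.
Consecutive values differ by a factor of at most $e^{2\alpha}$, so
$v(j)\le e^{2\alpha|t-j|}v(t)$. The three terms of $\kappa(t,s)$ are
$e^{-\gamma|t-j|}$ at $j=s$, $s-T$, and $s+T$, as in the method of images.
Hence, with $q=e^{-(\gamma-2\alpha)}$,
\begin{equation}\label{eq:images}
 \sum_{s=0}^{T-1}\kappa(t,s)v(s)=\sum_{j=-T}^{2T-1}e^{-\gamma|t-j|}v(j)
 \le\sigma v(t),\qquad
 \sigma:=\sum_{k\in\mathbb Z}q^{|k|}=\frac{1+q}{1-q}.
\end{equation}

\noindent\textit{Fixed-point form.}
Choose any $a$ and $R_*>0$ with
\begin{equation}\label{eq:a}
 a\ge4c\bigl[\sigma(1+e^{2\alpha})C_N+C_B\bigr],\qquad 2aR_*<1,
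\end{equation}
and let $\D_T$ be the set of sequences in $Z$ with $\norm z_\infty\le2R_*$.
A sequence $z\in\D_T$ is an orbit with $\B_y(z)=b$ exactly when
\begin{equation}\label{eq:fixed}
 z=\A_y^{-1}(0,b)-Q(z),\qquad
 Q(z):=\A_y^{-1}\Bigl(\bigl(N(z_s,z_{s+1})\bigr)_{s<T},\
 \bigl(0,-\rho_y(\xi_T)\bigr)\Bigr).
\end{equation}
Because $\omega\le v$, the linear term satisfies
$\norm{\A_y^{-1}(0,b)}_v\le c\norm b$.

\begin{proposition}[Weighted inequality]\label{prop:key}
For all $z,z'\in\D_T$,
\begin{equation}\label{eq:key}
 \norm{Q(z)-Q(z')}_v\le
 \tfrac a2\bigl(\norm z_\infty+\norm{z'}_\infty\bigr)\norm{z-z'}_v .
\end{equation}
Consequently, any two orbits in $\D_T$ satisfy
\begin{equation}\label{eq:compare}
 \norm{z-z'}_v\le\frac{c}{1-2aR_*}\,\norm{\B_y(z)-\B_y(z')}.
\end{equation}
\end{proposition}

\begin{proof}
Put $P=(\norm z_\infty+\norm{z'}_\infty)\norm{z-z'}_v$ and
$(f,b)=\A_y(Q(z)-Q(z'))$. By \eqref{eq:taylor},
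\[
 \norm{f_s}\le2C_NP\,\bigl(v(s)+v(s+1)\bigr)\le2(1+e^{2\alpha})C_NP\,v(s),
 \qquad \norm b\le2C_BP .
\]
The Green estimate and \eqref{eq:images} therefore bound
$\norm{Q(z)-Q(z')}_v$ by $2c[\sigma(1+e^{2\alpha})C_N+C_B]P\le aP/2$. This is
\eqref{eq:key}. For two orbits, subtracting their equations \eqref{eq:fixed}
gives $\norm{z-z'}_v\le c\norm{\B_y(z)-\B_y(z')}+2aR_*\norm{z-z'}_v$.
\end{proof}

\section{Stationary branches and terminal rewards}\label{sec:branches}
To state the result in the terms of \citet{hs}, let
$w(t)=e^{-\alpha t}+e^{-\alpha(T-t)}$ and
$\norm z_w=\max_t\norm{z_t}/w(t)$. Then $v\le w\le2$ and $v\le w^2$.

\begin{theorem}[Horizon-uniform stationary branch]\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, let
$\pinf=r_x(\xinf,y_\infty)$, and let $\A_{y_\infty}$ have the Green property
with constants $(C_G,\gamma,T_0)$; the hypotheses of
Lemma~\ref{lem:certificate} at $y_\infty$ suffice for this. Let
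$Y_1\subset Y_0$ be a neighborhood of $y_\infty$ with
$\vartheta:=2C_G\sup_{y\in Y_1}\norm{S_y-S_{y_\infty}}<1$. Then
$c=C_G(1+\vartheta)/(1-\vartheta)$ is a Green constant for every $y\in Y_1$.

Fix $0<\alpha<\gamma/2$, and take $a$ and $R_*$ as in \eqref{eq:a} such that
sequences with $\norm z_w\le R_*$ stay in $Z$. For all $T\ge T_0$, $y\in Y_1$,
and $\xin$ with
\[
 d:=\norm{\Delta(\xin,y)}<\delta_*:=(R_*-aR_*^2)/c,
\]
the following statements hold.
\begin{enumerate}
\item[(i)] There is exactly one stationary branch with $z\in\D_T$ and
$u_t=\nu(x_t,p_{t+1})$. The set $\D_T$ contains the ball $\norm z_w\le R_*$,
and the branch satisfies
\begin{equation}\label{eq:radius}
 \norm z_w\le\norm z_v\le R_-(d):=\frac{2cd}{1+\sqrt{1-4acd}}<R_* .
\end{equation}
\item[(ii)] With $z^\lin=\A_y^{-1}(0,\Delta(\xin,y))$ and
$u_t^\lin=D\nu(\xinf,\pinf)[\xi_t^\lin,\pi_{t+1}^\lin]$,
\begin{align}
 \norm{z_t}+\norm{u_t-\uinf}&\le Cv(t)\,d,\label{eq:size}\\
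 \norm{z_t-z_t^\lin}+\norm{u_t-\uinf-u_t^\lin}&\le Cv(t)\,d^2.
 \label{eq:remainder}
\end{align}
\item[(iii)] If $(z',u')$ is the branch for other such data $(\xin',y')$, then
\begin{equation}\label{eq:lip}
 \norm{z_t-z_t'}+\norm{u_t-u_t'}\le Cv(t)
 \bigl(\norm{\xin-\xin'}+\norm{r_x(x_T',y)-r_x(x_T',y')}\bigr).
\end{equation}
In particular, if $r_x$ is locally Lipschitz in $y$, uniformly on $\xinf+B_x$,
then the branch is locally Lipschitz in $(\xin,y)$, uniformly in $T$.
\end{enumerate}
The bounds hold for $0\le t<T$, and those for $z$ also at $t=T$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hessian} gives the constant $c$. The number $R=R_-(d)$ is the
least root of $R-aR^2=cd$. Clearly $R\le2cd$, and $R<R_*$ because
$d<\delta_*$. Since $v\le w\le2$, the ball $\norm z_v\le R$ lies in the ball
$\norm z_w\le R_*$, which lies in $\D_T$.

On the ball $\norm z_v\le R$, inequality \eqref{eq:key} with $z'=0$ gives
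$\norm{Q(z)}_v\le aR^2$. As $\norm{z^\lin}_v\le cd$, the map
$z\mapsto z^\lin-Q(z)$ sends this ball to itself, and by \eqref{eq:key} it
contracts with factor $2aR<1$. Its fixed point is a stationary branch by
\eqref{eq:fixed} and \eqref{eq:identity}, and it is the only one in $\D_T$ by
\eqref{eq:compare}. By construction,
\[
 \norm z_v\le R\le2cd,\qquad \norm{z-z^\lin}_v=\norm{Q(z)}_v\le4ac^2d^2 .
\]
This proves (i) and the bounds for $z$ in (ii). For (iii), the identity
\eqref{eq:identity} applied to $z'$ gives
\[
 \B_y(z')-\B_y(z)=\binom{\xin'-\xin}{r_x(x_T',y')-r_x(x_T',y)},
\]
so the bound for $z-z'$ is \eqref{eq:compare}.

It remains to treat the controls. Every sequence satisfies
$\norm{(\xi_t,\pi_{t+1})}\le(1+e^{2\alpha})v(t)\norm z_v$. Apply this to $z$,
$z-z'$, and $z-z^\lin$. The bound on $D\nu$ then completes \eqref{eq:size} and
\eqref{eq:lip}. The Taylor remainder of $\nu$ is at most
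$Cv(t)^2d^2\le2Cv(t)d^2$, which completes \eqref{eq:remainder}.
\end{proof}

Theorem~\ref{thm:main} contains \citet[Theorem~5.1]{hs}, including its explicit
constants. That theorem uses the same $c$, together with $C_B=M_{\rm ter}$ and
\[
 a=2cC_{\rm conv}C_N(1+e^\alpha)^2+16cC_B,\qquad
 C_{\rm conv}=\frac4{1-q}+\frac4{e^{\gamma+2\alpha}-1}.
\]
This $a$ satisfies the lower bound in \eqref{eq:a}, because
$C_{\rm conv}\ge2\sigma$ and $(1+e^\alpha)^2\ge1+e^{2\alpha}$. Hence its radii
$R_*$, $\delta_*$, and $R_-(d)$ are admissible here unchanged. Its size,
remainder, and Lipschitz estimates follow from $v\le\min\{w,w^2\}$, since for
$y=y'$ the last factor in \eqref{eq:lip} equals
$\norm{\Delta(\xin,y)-\Delta(\xin',y)}$. Its assumption that $r_{xx}$ is
Lipschitz in $y$ is not needed.

The proof of the branch theorem is now complete. Terminal decay comes from
applying \eqref{eq:compare} to pieces of the branches.

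\begin{theorem}[Decay of terminal reward perturbations]\label{thm:terminal}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\ater<\gamma$. There is
a constant $C$, depending on $\ater$, such that two branches as in
\textup{(iii)} with $\xin=\xin'$ satisfy
\[
 \norm{z_t-z_t'}+\norm{u_t-u_t'}\le
 Ce^{-\ater(T-t)}\norm{r_x(x_T',y)-r_x(x_T',y')},\qquad 0\le t<T.
\]
\end{theorem}

\begin{proof}
Put $h=z-z'$ and $\mu(\tau)=\max_{s\le\tau}\norm{h_s}$. Equation
\eqref{eq:orbit} is autonomous, so Proposition~\ref{prop:key} applies on every
subinterval of length at least $T_0$. The map $\B_y$ is Lipschitz in the two
endpoint values, with a constant depending only on $M_{\rm ter}$. Since the
initial states agree, \eqref{eq:compare} on $[0,\tau]$ gives
\begin{equation}\label{eq:initial-piece}
 \mu(\tau)\le C_1\norm{h_\tau},\qquad T_0\le\tau\le T.
\end{equation}

Choose $\alpha'$ with $\ater<2\alpha'<\gamma$, and let $(a',R_*')$ satisfy
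\eqref{eq:a} for $\alpha'$. Fix an integer $k\ge0$ with
$R_*e^{-2\alpha k}\le R_*'$. By \eqref{eq:radius}, both orbits are bounded by
$2R_*'$ on $[k,T-k]$. For an integer $m\ge T_0$, use \eqref{eq:compare} with
$(\alpha',a',R_*')$ on the window $[\tau-m,\tau+m]$. The weight at the midpoint
is $2e^{-2\alpha'm}$, so
\[
 \norm{h_\tau}\le C_2e^{-2\alpha'm}\mu(\tau+m),\qquad k+m\le\tau\le T-k-m,
\]
with $C_2$ independent of $m$. Fix $m$ so large that
$C_1C_2e^{-2\alpha'm}\le e^{-\ater m}$. By \eqref{eq:initial-piece},
$\mu(\tau)\le e^{-\ater m}\mu(\tau+m)$ on the same range of $\tau$.

Iterate from $\tau=t+k+m$ until $\tau$ exceeds $T-k-m$. As $\mu$ is
nondecreasing, this gives
\[
 \norm{h_t}\le e^{-\ater(T-t-2k-2m)}\mu(T);
\]
the inequality is trivial when $T-t\le2k+2m$. Finally, \eqref{eq:lip} bounds
$\mu(T)$, and $\norm{u_t-u_t'}\le C(\norm{h_t}+\norm{h_{t+1}})$.
\end{proof}

At $t=0$ this bounds the change in the initial control and the initial costate.
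Once a common Green constant $c$ is known, the proofs of the displayed
estimates use $y$ only as a label. They therefore apply to any class of rewards
with common constants $M_{\rm ter}$ and $c$. This includes the class in
\citet[Theorem~5.5]{hs}. There the terminal Hessians are assumed close enough
to a reference Hessian for a Neumann series to bound all the
$\widehat\Gamma_T^{-1}$ uniformly, so Lemma~\ref{lem:certificate} supplies $c$.
The additional absorption condition on the radius in that theorem can be
dropped.

\section{Concluding remarks}\label{sec:conclusion}
Under the Green property and the local assumptions of Section~\ref{sec:model},
inequality \eqref{eq:key} gives the branch and its quadratic remainder for
small endpoint data. Its consequence \eqref{eq:compare} gives local uniqueness,
Lipschitz dependence, and terminal decay. Invertibility of $L_1$ and the
spectral splitting of $M$ enter only through Lemma~\ref{lem:certificate}. We
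make no claim at the limiting rate $\ater=\gamma$.

\end{document}
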